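# The storage capacity of wide neural networks with analytic activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many random binary labels can a two-layer network store per weight? For threshold or piecewise polynomial units, counting dichotomies gives an upper bound. For smooth units such as tanh or erf, the available bounds on this ratio diverge with the input dimension, whereas replica calculations predict that it stays finite even at infinite width. We prove this prediction for fully connected networks on Gaussian inputs, for a class of analytic activations that includes tanh, erf, softplus, GELU and SiLU. If the hidden weight vectors have norm at most $B$, the capacity per weight is $O(\log 2B)$, uniformly in the width. The output weights are arbitrary and no margin is required. The proof rests on a stability theorem, which controls the sign of a network near a typical input whatever cancellations occur between its units. We also show that $\log B$ is the correct order for tanh and erf, and that the bound fails for the hard tanh.

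## 1 Introduction

Suppose that we are given $P$ patterns $x_\mu\sim\mathcal N(0,I_d)$ and $P$ uniform labels $y_\mu\in\{\pm1\}$, all independent. A function $f$ *stores* these data if $y_\mu f(x_\mu)>0$ for every $\mu$. The number of patterns that a model can store per weight is a basic measure of its expressive power. For the perceptron it equals two (Cover, 1965; Gardner, 1988). For networks with a hidden layer, most of what is believed comes from the replica method.

**The model.** We study fully connected networks with $K$ hidden units,

$$
f(x)=a_0+\sum_{k=1}^K a_k\,\sigma(w_k\cdot x),\qquad |w_k|\le B,\quad a_0,\dots,a_K\in\mathbb R, \tag{1}
$$

where $B\ge1$ and both layers are trained. We set $P=\lfloor\alpha Kd\rfloor$ and, as is customary, let $d\to\infty$ at fixed $K$, $B$ and $\alpha$. Let $\alpha_+(K,B)$ be the infimum of the loads $\alpha$ at which the probability that some network (1) stores the data tends to zero. Let $\alpha_-(K,B)\le\alpha_+(K,B)$ be the supremum of the loads at which it tends to one.

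**The finite-capacity prediction.** For *treelike* networks, whose units see disjoint inputs, replica calculations give a finite capacity as $K\to\infty$ when $\sigma'$ is square integrable (Baldassi et al., 2019; Zavatone-Veth and Pehlevan, 2021). Zavatone-Veth and Pehlevan left the fully connected case open, citing the correlations between hidden units. Nishiyama and Ohzeki (2024) treated it with replicas, for unit-norm hidden weights and output weights $\pm1$. They predicted that the capacity again stays finite at infinite width, with a one-step replica symmetry breaking estimate of $4.186$ for erf.

The obstacle to a proof is cancellation. Units that share their inputs can cancel to high order, leaving a function that is tiny compared with the output weights and whose sign oscillates quickly. Storage depends only on this sign, so bounds based on a margin do not apply. We prove three results:

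1. A **sign stability theorem** (Sec. 2). Every network, viewed on the $K$-dimensional span of its weights, has an ellipsoid of relative volume $(2B)^{-O(K)}$ on whose typical translates its sign is constant.
2. A **capacity bound** $\alpha_+(K,B)\le C\log(2B)$ for all $K$, with $C$ depending only on $\sigma$ (Sec. 3.1). The case $B=1$ proves the finite-capacity prediction for our class of activations, with the output weights freed as well.
3. **Lower bounds** (Sec. 3.2). For tanh and erf, $\sup_K\alpha_\pm(K,B)=\Theta(\log B)$ as $B\to\infty$. For the hard tanh, the capacity diverges with $K$ already at $B=2$.

**Further related work.** For sign units, Mitchison and Durbin (1989) proved a bound $O(\log K)$ by counting dichotomies. Replica predictions for sign units are due to Barkai et al. (1992), Monasson and Zecchina (1995) and Urbanczik (1997), among others. Stojnic (2023) gives further upper bounds in the treelike case.

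Counting is much less effective for smooth units. The VC bound of Karpinski and Macintyre (1997) for sigmoidal networks allows $O(K^3d)$ patterns per weight. Bartlett and Williamson (1996) obtain $O(\log Kd)$ for the logistic activation, but only on bounded integer inputs. Both bounds diverge with $d$ at fixed width. With unbounded weights, there are even analytic sigmoids for which two units have infinite VC dimension (Sontag, 1992). Norm-based bounds (Bartlett, 1998) require a margin relative to the output weights. Madden and Thrampoulidis (2024) prove lower bounds of order $Kd$ for real-valued labels, where a dimension count gives the converse. No such count is available for binary labels.

## 2 The Sign Stability Theorem

For $d\ge K$, a network (1) can be written as $f(x)=F(O^\top x)$, where $O\in\mathbb R^{d\times K}$ has orthonormal columns and

$$
F(\xi)=a_0+\sum_{k=1}^K a_k\,\sigma(w_k\cdot\xi),\qquad w_k\in\mathbb R^K,\quad |w_k|\le B. \tag{2}
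$$

We study $F$ near a random point $\xi\sim\mathcal N(0,I_K)$.

### 2.1 Statement of the theorem

Let $\Omega_\tau=\{z\in\mathbb C:|\operatorname{Im}z|<\tau(1+|\operatorname{Re}z|)\}$. We make two assumptions on the activation.

- **A1) Analyticity.** For some $\tau\in(0,1]$, the derivative $\sigma'$ extends to a bounded holomorphic function on $\Omega_\tau$.
- **A2) Non-degeneracy.** There is $j_0\ge1$ such that, for each parity, either $\sigma^{(j)}(0)=0$ for all $j\ge j_0$ of that parity, or $|\sigma^{(j)}(0)|\ge j^{-j}$ for all $j\ge j_0$ of that parity.

Appendix B verifies both for tanh, erf, the logistic function, softplus, GELU and SiLU. Throughout, $C$ and $c$ are positive constants that depend only on $\sigma$ and may change from line to line. We write $\mathbb B$ for the closed Euclidean unit ball.

**Theorem 1 (Sign stability).** *Assume A1 and A2, and let $0<\varepsilon\le1/4$. For every network (2) there is a matrix $0\prec N\preceq I_K$ with*

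$$
\log\det N^{-1}\le CK\log(B/\varepsilon)
$$

*such that, with probability at least $1-\varepsilon$ over $\xi\sim\mathcal N(0,I_K)$,*

$$
|F(\xi+\delta)-F(\xi)|\le\tfrac12|F(\xi)|\qquad\text{for all }\delta\in N^{1/2}\mathbb B. \tag{3}
$$

The proof is in Appendix A.

### 2.2 Discussion

The quantity $\log\det N^{-1}$ measures how precisely an input must be known in order to determine its label. The theorem says that $O(\log(B/\varepsilon))$ bits per hidden unit suffice. It assumes nothing about the output weights or the conditioning of the hidden weights.

**Example 1 (Orthonormal weights).** Take $\sigma=\tanh$, $w_k=e_k$, $a_0=0$ and $a_k=1$. Then $|F(\xi)|$ is typically of order $\sqrt K$, while $|\nabla F|\le\sqrt K$. A constant multiple of the identity serves as $N$.

**Example 2 (Parallel weights).** Take $\sigma=\tanh$ and $w_k=k\eta e_1$ with $\eta\to0$. With suitable output weights, $F$ converges locally uniformly to any prescribed odd polynomial in $\xi_1$ of degree at most $2K-1$. Its zeros can be equally spaced in $[-1,1]$. A *ball* satisfying (3) must then have radius $O(1/K)$, which gives $\log\det N^{-1}$ of order at least $K\log K$. An ellipsoid needs only one short axis.

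The proof interpolates between these examples. For each $Q$, we discount about $K/Q$ directions, after which the units split into clusters of size at most $2Q$. High derivatives of different clusters are almost orthogonal, so they cannot cancel. In the remaining directions, $F$ therefore behaves like a polynomial of degree $Q^{O(1)}$, and precision $Q^{-O(1)}$ suffices. Along a rapidly increasing sequence $Q_i$, the total cost is of order

$$
K\log Q_1+K\sum_i \frac{\log Q_{i+1}}{Q_i},
$$

and the series converges.

Several ingredients have precedents. The choice of directions is a regularised form of the radial isotropic position of Tyler (1987) and Forster (2002). The estimates for one cluster are in the spirit of Turán's inequality for exponential sums (see Nazarov, 1993). That the derivatives of a polynomial grow slowly at a Gaussian point is due to Kane (2014); see also Kelley and Meka (2022). What we add is a way to obtain such bounds for networks, with an effective degree that is independent of $K$ in most directions.

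## 3 Analysis of the storage capacity

### 3.1 An upper bound at every width

**Theorem 2.** *Assume A1 and A2. Let $K\ge1$, $B\ge1$, $0<\varepsilon\le1/4$ and $\alpha\ge C\varepsilon^{-2}\log(B/\varepsilon)$. With probability tending to one as $d\to\infty$, every network (1) satisfies $y_\mu f(x_\mu)>0$ for at most $(\frac12+\varepsilon)P$ patterns. In particular,*

$$
\sup_{K\ge1}\alpha_+(K,B)\le C\log(2B).
$$

We deduce this from Theorem 1 and the following uniform law of large numbers, proved in Appendix C.

**Proposition 3.** *Fix $K,\Lambda,\alpha\ge1$. With probability tending to one as $d\to\infty$,*

$$
\frac1P\sum_{\mu=1}^P\psi(y_\mu,O^\top x_\mu)\le\mathbb E\,\psi(y,\xi)+C\sqrt{\Lambda/\alpha}
$$

*holds simultaneously for all $O\in\mathbb R^{d\times K}$ with orthonormal columns, all $0\prec N\preceq I_K$ with $\log\det N^{-1}\le K\Lambda$, and all $\psi:\{\pm1\}\times\mathbb R^K\to[0,1]$ that are 1-Lipschitz in the second argument for the norm $|N^{-1/2}\cdot|$. Here $y$ is a uniform sign independent of $\xi\sim\mathcal N(0,I_K)$.*

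*Proof of Theorem 2.* Write $f(x)=F(O^\top x)$ and take $N$ from Theorem 1. Define

$$
\psi(y,\xi)=\bigl(1-\operatorname{dist}(\xi,\{yF>0\})\bigr)_+,
$$

where distance is measured in the norm $|N^{-1/2}\cdot|$. This function equals one on every correctly classified pattern. When (3) holds, at least one of $\psi(1,\xi)$ and $\psi(-1,\xi)$ vanishes, so $\mathbb E\psi\le(1+\varepsilon)/2$. Proposition 3 with $\Lambda=C\log(B/\varepsilon)$ gives the first claim. The second follows by taking $\varepsilon=1/4$. ∎

### 3.2 The roles of the norm bound and of analyticity

**Theorem 4.** *There are absolute constants $c>0$ and $K_0$ such that $\alpha_-(K,B)\ge c\log K$ for all $K\ge K_0$ in each of the following cases:*

- *(a) $\sigma(t)=\tanh t$ or $\sigma(t)=\operatorname{erf}(t/\sqrt2)$, and $B\ge K^2$;*
- *(b) $\sigma(t)=\max(-1,\min(t,1))$, and $B\ge2$.*

The proof is in Appendix D. Taking $K=\lfloor\sqrt B\rfloor$ in (a) and combining with Theorem 2 gives

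$$
\sup_K\alpha_\pm(K,B)=\Theta(\log B)\qquad\text{as }B\to\infty
$$

for tanh and erf. By (b), Theorem 2 fails for a bounded, monotone, Lipschitz activation. Square integrability of $\sigma'$ is therefore not enough for finite capacity in the model (1).

**Discussion.** Our results determine orders of growth and do not test the numerical values predicted by replicas. They concern hidden units without trainable biases, as in Nishiyama and Ohzeki (2024). The proof uses this restriction in Lemma 8, where all units are expanded about the same point.

## Appendix A. Proof of the Sign Stability Theorem

We first state an estimate at a single scale, for vector-valued networks (Theorem 6). We then deduce Theorem 1 from it, and finally prove the estimate. All tensors carry the Hilbert–Schmidt norm, and $Q_0$ denotes a sufficiently large constant depending only on $\sigma$.

### A.1 Stability at one scale

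Call a matrix $0\preceq N\preceq I$ *$Q$-balanced* if the vectors $q_k=N^{1/2}w_k$ satisfy

$$
\sum_{k:\,q_k\neq0}\frac{q_kq_k^\top}{|q_k|^2}\preceq QI.
$$

**Lemma 5.** *For any $w_1,\dots,w_K\in\mathbb R^K$ and $Q\ge1$, there is a $Q$-balanced $N$ with $\operatorname{tr}(I-N)\le K/Q$.*

*Proof.* For $\eta>0$, the function

$$
\operatorname{tr}N-\log\det N+\frac1Q\sum_k\log(\eta+w_k^\top Nw_k)
$$

attains its minimum on the positive definite cone. Multiplying its gradient on both sides by $N^{1/2}$ shows that the minimiser satisfies

$$
I-N=\frac1Q\sum_k\frac{q_kq_k^\top}{\eta+|q_k|^2}.
$$

Hence $N\preceq I$ and $\operatorname{tr}(I-N)\le K/Q$, and the sum is at most $QI$. Let $\eta\to0$ along a sequence for which $N$ converges, and discard the terms with $q_k\to0$. ∎

A *network of order $l$* is a function $G(\xi)=a_0+\sum_ka_k\sigma^{(l)}(w_k\cdot\xi)$ whose coefficients lie in a finite-dimensional Euclidean space. Given $N$, write $\partial=N^{1/2}\nabla$, so that for $j\ge1$

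$$
\partial^jG(\xi)=\sum_k\sigma^{(l+j)}(w_k\cdot\xi)\;a_k\otimes q_k^{\otimes j}.
$$

**Theorem 6.** *There are positive integers $C_1,C_2$, depending only on $\sigma$, with the following property. Let $Q\ge\max(Q_0,B)$ be an integer and put $D=Q^{C_1}$. If $N$ is $Q$-balanced and $G$ has order $l\le Q$, then with probability at least $1-Q^{-3}$,*

$$
\begin{aligned}
\|\partial^jG(\xi)\|&\le Q^{C_2j}\|G(\xi)\|\qquad(0\le j<D),\\
\sup_{|\delta|\le1}\|\partial^DG(\xi+\delta)\|&\le Q^{C_2D}\|G(\xi)\|.
\end{aligned}\tag{4}
$$

Neither $K$ nor the dimension of the coefficients appears in this statement.

### A.2 Proof of Theorem 1

Set

$$
Q_1=\lceil\max(Q_0,B,1/\varepsilon)\rceil,\qquad D_i=Q_i^{C_1},\qquad Q_{i+1}=Q_iD_i,
$$

and let $m$ be the first index with $Q_m\ge2K$. For $i\le m$, take $N_i$ from Lemma 5 with $Q=Q_i$, and write $\partial_i=N_i^{1/2}\nabla$. Define

$$
\lambda_i=2Q_i^{C_2},\qquad r_i=\frac1{\lambda_iQ_i},\qquad N=\sum_{i=1}^m r_i^2N_i.
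$$

Then $\sum_ir_i\le1$ and $N\preceq I$.

**The determinant.** Fewer than $2K/Q_i$ eigenvalues of $N_i$ are below $1/2$. Hence fewer than $2K/Q_i$ eigenvalues of $N$ are below $r_i^2/2$, and none is below $r_m^2/2$. Since $\log(2/r_{i+1}^2)\le C\log Q_i$,

$$
\log\det N^{-1}\le K\log\frac2{r_1^2}+\sum_{i<m}\frac{2K}{Q_i}\log\frac2{r_{i+1}^2}\le CK\log Q_1\le CK\log(B/\varepsilon).
$$

**The good event.** To combine the scales, we collect the derivatives used at each scale into one vector-valued function:

$$
G_0=F,\qquad G_i=\bigoplus_{0\le j<D_i}\lambda_i^{-j}\,\partial_i^jG_{i-1}.
$$

By induction, $1+D_1+\dots+D_{i-1}\le Q_i$. Grouping components by order, $G_{i-1}$ is therefore an orthogonal sum of at most $Q_i$ networks, each of order less than $Q_i$. Apply Theorem 6 to each and sum the squared inequalities. With probability at least $1-\sum_iQ_i^{-2}\ge1-\varepsilon$, the bounds (4) hold for $(G_{i-1},N_i,Q_i)$ for every $i\le m$. On this event $\|G_i(\xi)\|\le2\|G_{i-1}(\xi)\|$.

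**Stability.** The ellipsoid $N^{1/2}\mathbb B$ is the image of a unit ball under the block matrix $[r_1N_1^{1/2},\dots,r_mN_m^{1/2}]$. Each of its elements is thus a sum $\delta_1+\dots+\delta_m$ with $\delta_i\in r_iN_i^{1/2}\mathbb B$. Put $\xi_i=\xi+\delta_i+\dots+\delta_m$ and $\xi_{m+1}=\xi$. We show by descending induction that, on the good event,

$$
\|G_{i-1}(\xi_i)-G_{i-1}(\xi)\|\le\frac6{Q_i}\|G_{i-1}(\xi)\|. \tag{5}
$$

This is trivial for $i=m+1$. Suppose that it holds for $i+1$. Since $G_{i-1}$ is a component of $G_i$,

$$
\|G_{i-1}(\xi_{i+1})-G_{i-1}(\xi)\|\le\frac{12}{Q_{i+1}}\|G_{i-1}(\xi)\|.
$$

The induction hypothesis also gives $\|G_i(\xi_{i+1})\|\le3\|G_{i-1}(\xi)\|$.

Now expand $G_{i-1}$ at $\xi_{i+1}$ in the direction $\delta_i$. The Taylor terms of order below $D_i$ are controlled by $G_i(\xi_{i+1})$. The remainder is controlled by the second line of (4), because the segment stays within distance one of $\xi$. Since $r_i\lambda_i=1/Q_i$,

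$$
\begin{aligned}
\|G_{i-1}(\xi_i)-G_{i-1}(\xi_{i+1})\|
&\le\sum_{j=1}^{D_i-1}Q_i^{-j}\|G_i(\xi_{i+1})\|+Q_i^{-D_i}\|G_{i-1}(\xi)\|\\
&\le\frac5{Q_i}\|G_{i-1}(\xi)\|.
\end{aligned}
$$

Adding the two estimates proves (5). The case $i=1$ gives (3). ∎

### A.3 Proof of Theorem 6

We use two standard facts.

- **(F1)** (Carbery and Wright, 2001.) If $p\ne0$ is a real polynomial of degree at most $D$ in standard Gaussian variables, then $\mathbb P(|p|\le t\|p\|_{L^2})\le CDt^{1/D}$ for an absolute constant $C$.
- **(F2)** (Weak Harnack inequality.) Let $U$ be a bounded planar domain containing a compact segment $I$ and a compact set $E$. Every superharmonic $u\ge0$ on $U$ satisfies $|I|^{-1}\int_Iu\le C(U,I,E)\inf_Eu$. The constant is invariant under dilations.

For (F2), the Riesz decomposition reduces the claim to positive harmonic functions and Green functions. Harnack's inequality handles the former, as well as Green functions whose pole lies outside a connected compact neighbourhood of $I\cup E$. For the remaining poles, the integral is bounded above and the infimum is bounded below.

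#### A.3.1 Clusters do not cancel

**Lemma 7.** *Let $Q\ge Q_0$ be an integer, and let $u_k$ be unit vectors with $\sum_ku_ku_k^\top\preceq QI$. The indices can be partitioned into clusters $\mathcal C$ of size at most $2Q$ with the following property. For all $j\ge Q^5$ and all Euclidean coefficients $b_k$, the tensors $T_{\mathcal C}=\sum_{k\in\mathcal C}b_k\otimes u_k^{\otimes j}$ satisfy*

$$
\frac12\sum_{\mathcal C}\|T_{\mathcal C}\|^2\le\Bigl\|\sum_{\mathcal C}T_{\mathcal C}\Bigr\|^2\le\frac32\sum_{\mathcal C}\|T_{\mathcal C}\|^2.
$$

*Proof.* Join $k$ and $l$ when the lines through $u_k$ and $u_l$ make an angle less than $1/(4Q)$, and take connected components. A connected set of $2Q+1$ indices containing $k$ would give

$$
\sum_l(u_k\cdot u_l)^2\ge(2Q+1)\cos^2(1/2)>Q,
$$

which is impossible. So every cluster has size at most $2Q$.

*Lower moments.* Write $T_{\mathcal C}^{(i)}=\sum_{k\in\mathcal C}b_k\otimes u_k^{\otimes i}$. Let $\Pi$ project onto the span of the cluster, of dimension $n\le2Q$. If $j-i=2s>0$, then $T^{(i)}_{\mathcal C}$ is the contraction of $T_{\mathcal C}$ with $\operatorname{Sym}(\Pi^{\otimes s})$. For a standard Gaussian $g$ in that span, $\mathbb Eg^{\otimes2s}=(2s-1)!!\operatorname{Sym}(\Pi^{\otimes s})$. Therefore

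$$
\|\operatorname{Sym}(\Pi^{\otimes s})\|^2=\frac{\mathbb E|g|^{2s}}{(2s-1)!!}=\prod_{l<s}\frac{n+2l}{1+2l}\le(es)^n.
$$

It follows that

$$
\|T^{(i)}_{\mathcal C}\|\le(2j)^Q\|T_{\mathcal C}\|\qquad(i\le j,\ i\equiv j\bmod2). \tag{6}
$$

*Power sums.* Let $p_s=\sum_{\nu=1}^Mc_\nu z_\nu^s$ with $|z_\nu|\le R\le1$. Then

$$
|p_s|\le(2s)^MR^{s-M}\max_{0\le s'<M}|p_{s'}|\qquad(s\ge M). \tag{7}
$$

To see this, replace $z^s$ by its Newton interpolant at the nodes $z_\nu$. The divided difference of order $i$ is at most $\binom siR^{s-i}$ in modulus, and the corresponding Newton polynomial has coefficients of $\ell^1$ norm at most $2^i$.

*Cross terms.* For distinct clusters, let $\rho_{\mathcal C\mathcal C'}$ be the largest $|u_k\cdot u_l|$ with $k\in\mathcal C$ and $l\in\mathcal C'$. We have

$$
\langle T^{(i)}_{\mathcal C},T^{(i)}_{\mathcal C'}\rangle=\sum_{k\in\mathcal C,\,l\in\mathcal C'}\langle b_k,b_l\rangle(u_k\cdot u_l)^i.
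$$

For $i$ of the same parity as $j$, this is a power sum in the numbers $(u_k\cdot u_l)^2$ with at most $M=4Q^2$ terms. By (6), (7) and the Cauchy–Schwarz inequality,

$$
|\langle T_{\mathcal C},T_{\mathcal C'}\rangle|\le j^{4Q^2}(2j)^{2Q}\rho_{\mathcal C\mathcal C'}^{\,j-8Q^2-1}\,\|T_{\mathcal C}\|\,\|T_{\mathcal C'}\|.
$$

Moreover $\rho_{\mathcal C\mathcal C'}\le e^{-1/(32Q^2)}$ and $\sum_{\mathcal C'}\rho^2_{\mathcal C\mathcal C'}\le2Q^2$. The sum over $\mathcal C'\neq\mathcal C$ of the coefficients in the last display is thus at most

$$
2Q^2j^{4Q^2}(2j)^{2Q}\exp\Bigl(-\frac{j-8Q^2-3}{32Q^2}\Bigr),
$$

which is at most $1/2$ for $j\ge Q^5$ and $Q\ge Q_0$. Schur's test completes the proof. ∎

#### A.3.2 Networks with few units

Cancellation can make a cluster arbitrarily small. The next lemma shows that its derivatives then become small with it.

**Lemma 8.** *Let $Q\ge\max(Q_0,B,n)$ and $j_0\le i\le Q$, and let $H(\xi)=\sum_{k=1}^nA_k\sigma^{(i)}(w_k\cdot\xi)$ have Euclidean coefficients. There is a deterministic $S\ge0$ such that*

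- *(a) $\mathbb E\sup_{|\delta|\le1}\|\nabla^DH(\xi+\delta)\|^2\le D^{CD}S^2$ for every integer $D\ge Q$;*
- *(b) $\mathbb P\bigl(\|H(\xi)\|<e^{-Q^C}S\bigr)\le1/Q$.*

*Proof.* By passing to spans, we may assume that both the $w_k$ and the $A_k$ lie in $\mathbb R^n$. Call $j$ *admissible* if $\sigma^{(i+j)}(0)\ne0$. By A2, this depends only on the parity of $j$. Put

$$
M_j=\sum_kA_k\otimes w_k^{\otimes j},\qquad S=\max\{\|M_j\|:0\le j<2n,\ j\text{ admissible}\}.
$$

If no $j$ is admissible, then $H=0$ and we take $S=0$.

*A pointwise bound.* By A1 and Cauchy's estimate, $|\sigma^{(l)}|\le C^ll!$ on $\Omega_{\tau/2}$ for all $l\ge1$. Let $z\in\mathbb C^n$ be such that the convex hull of the nodes $\pm w_k\cdot z$ lies in $\Omega_{\tau/2}$. Let $p(t)=\sum_{j<2n}p_jt^j$ interpolate $\sigma^{(i)}$ at these $2n$ nodes, counted with multiplicity.

If only one parity is admissible, then $\sigma^{(i)}$ is even or odd, and $p$ has the same parity by uniqueness. Thus only admissible $j$ occur in

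$$
H(z)=\sum_kA_k\,p(w_k\cdot z)=\sum_jp_j\,M_j[z^{\otimes j}].
$$

By the Hermite–Genocchi formula, the divided difference of order $l$ is at most $C^{i+l}(i+l)!/l!$. Newton's form of $p$ then gives $\sum_j|p_j|\le Q^{CQ}(1+|z|)^{2n}$. Hence

$$
\|H(z)\|\le Q^{CQ}(1+|z|)^{4n}S. \tag{8}
$$

*Proof of (a).* The bound (8) applies on the polydisc of radius $\tau/(4Bn)$ about any real point, because the nodes then lie in the strip $|\operatorname{Im}t|<\tau/2$. Cauchy's estimate for each of the $n^D$ partial derivatives gives

$$
\sup_{|\delta|\le1}\|\nabla^DH(\xi+\delta)\|\le D^{CD}(3+|\xi|)^{4n}S.
$$

Since $\mathbb E(3+|\xi|)^{8n}\le Q^{CQ}$, part (a) follows.

*Proof of (b).* Assume $S>0$. Choose an admissible $j<2n$ and a scalar coordinate $\bar H$ of $H$ whose moment tensor satisfies $\|\bar M_j\|\ge S/\sqrt n$. The top Hermite component gives $\mathbb E\,\bar M_j[\xi^{\otimes j}]^2\ge\|\bar M_j\|^2$. By (F1) and Markov's inequality, with probability at least $1-1/(10Q)$,

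$$
|\bar M_j[\xi^{\otimes j}]|\ge Q^{-CQ}S\qquad\text{and}\qquad|\xi|\le Q^2.
$$

Fix such a $\xi$. Let $t_0$ be a power of two in $(Q^{-3}/2,Q^{-3}]$, and set

$$
U=\{t\in\mathbb C:|t|<8,\ |\operatorname{Im}t|<\tfrac\tau2(t_0+|\operatorname{Re}t|)\}.
$$

For $t\in U$, the nodes $\pm t\,w_k\cdot\xi$ lie on a segment through the origin contained in $\Omega_{\tau/2}$. By (8), for a suitable constant $C'$, the function

$$
u(t)=\log\frac{Q^{C'Q}S}{|\bar H(t\xi)|}
$$

is non-negative and superharmonic on $U$.

The $j$th derivative of $t\mapsto\bar H(t\xi)$ at zero is $\sigma^{(i+j)}(0)\bar M_j[\xi^{\otimes j}]$. By A2, its modulus is at least $Q^{-CQ}S$. Cauchy's estimate then gives

$$
\inf_{|t|\le\tau t_0/4}u(t)\le CQ\log Q.
$$

By (F2), the mean of $u$ over $[t_0,2t_0]$ is at most $CQ\log Q$. For $t\le1/2$, applying (F2) in a dilated sector shows that the mean over $[2t,4t]$ is at most $C$ times the mean over $[t,2t]$. After $O(\log Q)$ doublings, we obtain $\int_1^2u\le Q^C$.

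Now let $t$ be uniform on $[1,1+1/n]$ and independent of $\xi$. By Markov's inequality, after increasing $C$,

$$
\mathbb P\bigl(|\bar H(t\xi)|<e^{-Q^C}S\bigr)\le\frac1{5Q}.
$$

For each such $t$, the density of $\xi$ is at most $t^n\le e$ times the density of $t\xi$. This proves (b). ∎

#### A.3.3 Polynomials at a Gaussian point

The following is a vector-valued form of an estimate of Kane (2014), proved by his rotation argument.

**Lemma 9.** *Let $p$ be a polynomial of degree at most $D$ with Euclidean values, and let $\zeta$ be a standard Gaussian vector. For $0<\eta<1$,*

$$
\mathbb P\bigl(\|\nabla p(\zeta)\|>CD^2\eta^{-4}\|p(\zeta)\|\bigr)\le C\eta.
$$

*Proof.* Take independent standard Gaussians $\zeta'$ in the domain and $\chi$ in the target space. Then

$$
q(\theta)=\langle\chi,p(\zeta\cos\theta+\zeta'\sin\theta)\rangle
$$

is a trigonometric polynomial of degree at most $D$. If $q\not\equiv0$, factorisation gives $|q'/q|\le D+\sum_\nu|e^{i\theta}-z_\nu|^{-1}$, with at most $2D$ roots $z_\nu$. Hence $|q'|\le CD^2|q|/\eta$ outside a fraction $\eta$ of the circle. By rotation invariance, this inequality holds at $\theta=0$ with probability at least $1-\eta$.

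Outside an event of probability $C\eta$, we also have $|q(0)|\le\|p(\zeta)\|/\eta$ and $|q'(0)|\ge\eta^2\|\nabla p(\zeta)\|$. The second bound is (F1), applied to a bilinear form in $(\chi,\zeta')$. Combining the three inequalities proves the lemma. ∎

#### A.3.4 Completing the proof

**High derivatives have a deterministic scale.** Apply Lemma 7 to the vectors $q_k/|q_k|$ with $q_k\ne0$. Set $J=Q^5$, so that $\partial^JG=\sum_{\mathcal C}H_{\mathcal C}$ with

$$
H_{\mathcal C}(\xi)=\sum_{k\in\mathcal C}\sigma^{(l+J)}(w_k\cdot\xi)\;a_k\otimes q_k^{\otimes J}.
$$

Apply Lemma 8 to each $H_{\mathcal C}$, with $Q^6$ in place of $Q$. Call the resulting numbers $S_{\mathcal C}$, and put $S^2=\sum_{\mathcal C}S_{\mathcal C}^2$.

By Markov's inequality, with probability at least $1-2Q^{-6}$, the clusters that violate the lower bound in Lemma 8(b) carry at most half of $S^2$. This step needs no independence between clusters. Lemma 7 then gives $\|\partial^JG(\xi)\|\ge\frac12e^{-Q^C}S$. We choose $C_1\ge7$ so large that, with $D=Q^{C_1}$,

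$$
\mathbb P\bigl(\|\partial^JG(\xi)\|\ge e^{-D}S\bigr)\ge1-2Q^{-6}. \tag{9}
$$

Next, $\partial^DG=\sum_{\mathcal C}\partial^{D-J}H_{\mathcal C}$ and $N\preceq I$. Lemma 7 at order $D$ and Lemma 8(a) give

$$
\mathbb E\sup_{|\delta|\le1}\|\partial^DG(\xi+\delta)\|^2\le R^2,\qquad R=D^{CD}S. \tag{10}
$$

**Descent to low derivatives.** Let $s\in(0,1)$, to be chosen below. Write $\xi=\xi_0+sN^{1/2}\zeta$, with independent $\xi_0\sim\mathcal N(0,I-s^2N)$ and $\zeta\sim\mathcal N(0,I)$. Given $\xi_0$, set $\Gamma(\zeta)=G(\xi_0+sN^{1/2}\zeta)$, so that $\nabla^j\Gamma=s^j\partial^jG$.

Let $p$ be the sum of the Hermite components $\Gamma_i$ of degree $i<D$. For $j\le D$,

$$
\mathbb E_\zeta\|\nabla^j(\Gamma-p)\|^2=\sum_{i\ge D}\frac{i!}{(i-j)!}\,\mathbb E_\zeta\|\Gamma_i\|^2\le\mathbb E_\zeta\|\nabla^D\Gamma\|^2.
$$

Put $\eta=Q^3\sqrt D\,s^DR$. By (10) and Markov's inequality, with probability at least $1-2Q^{-6}$,

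$$
\max_{0\le j<D}\|\nabla^j(\Gamma-p)(\zeta)\|\le\eta,\qquad s^D\sup_{|\delta|\le1}\|\partial^DG(\xi+\delta)\|\le\eta. \tag{11}
$$

Apply Lemma 9 to each $\nabla^jp$, conditionally on $\xi_0$. There is $L=D^C$ such that, with probability at least $1-Q^{-6}$,

$$
\|\nabla^jp(\zeta)\|\le L^j\|p(\zeta)\|\qquad(0\le j<D). \tag{12}
$$

Since $D-J\ge D/2$, we can take $s=D^{-C}$ with $C$ so large that $4L^J\eta\le s^Je^{-D}S$. On the intersection of the events (9), (11) and (12),

$$
L^J\|p(\zeta)\|\ge\|\nabla^Jp(\zeta)\|\ge s^Je^{-D}S-\eta\ge3L^J\eta.
$$

Thus $\|p(\zeta)\|\ge3\eta$, and $\|G(\xi)\|\ge\frac23\|p(\zeta)\|\ge2\eta$. For $j<D$, it follows that

$$
s^j\|\partial^jG(\xi)\|\le L^j\|p(\zeta)\|+\eta\le2L^j\|G(\xi)\|.
$$

The second part of (11) gives $s^D\sup_{|\delta|\le1}\|\partial^DG(\xi+\delta)\|\le\|G(\xi)\|$. These are the bounds (4), with $C_2$ chosen so that $2L/s\le Q^{C_2}$. The total failure probability is at most $5Q^{-6}\le Q^{-3}$. ∎

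## Appendix B. Conditions on the activation

We take $\tau=1/2$. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\ell(t)=(1+\tanh(t/2))/2$ be the logistic function.

**Assumption A1.** The closure of $\Omega_{1/2}$ contains no pole of $\tanh$ or $\ell$. On this region, $\tanh'$, $\ell'$ and $\phi$ decay at least exponentially in $|\operatorname{Re}z|$, while $|z|\le2(1+|\operatorname{Re}z|)$. Integrating along rays shows that $\ell$ and $\Phi$ are bounded there. Every derivative in the table below is therefore bounded.

**Assumption A2.** For odd $j$, both $\tanh^{(j)}(0)$ and $\sqrt{2\pi}\,\Phi^{(j)}(0)$ are non-zero integers. For even $j\ge2$, both vanish. This gives the last column of the table, and shows that each non-zero derivative is at least $c\,2^{-j}$ in modulus.

| Activation | $\sigma'(t)$ | $j\ge2$ with $\sigma^{(j)}(0)\neq0$ |
|---|---|---|
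| $\tanh t$ | $\cosh^{-2}t$ | odd |
| $\operatorname{erf}(t/\sqrt2)$ | $2\phi(t)$ | odd |
| logistic, $\ell(t)$ | $\ell'(t)$ | odd |
| softplus, $\log(1+e^t)$ | $\ell(t)$ | even |
| GELU, $t\Phi(t)$ | $\Phi(t)+t\phi(t)$ | even |
| SiLU, $t\ell(t)$ | $\ell(t)+t\ell'(t)$ | even |

Rescaling the argument of $\sigma$ amounts to changing $B$.

## Appendix C. Proof of Proposition 3

We use chaining (Dudley, 1967) in the operator norm. The successive approximations are conditional expectations, which keeps the size of the increments independent of $K$.

**Nets.** After a rotation of $\mathbb R^K$, the matrix $N$ is diagonal. Put $A=ON^{-1/2}$, so that $\psi(y,O^\top x)=\varphi(y,A^\top x)$ with $\varphi(y,\cdot)$ 1-Lipschitz in the Euclidean norm.

The integers $n_i=\lceil N_{ii}^{-1/2}\rceil$ satisfy $\prod_in_i\le2^Ke^{K\Lambda/2}$, so they range over a finite set independent of $d$. Let $\mathcal K$ be the operator-norm unit ball of $\mathbb R^{d\times K}$. The convex body $\mathcal K\operatorname{diag}(n_i)$ contains both $A$ and $\mathcal K$. By comparison of volumes, it has a 1-net of size at most $3^{dK}\prod_in_i^d$. Similarly, $\mathcal K$ has a $\frac12$-net of size at most $5^{dK}$.

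Successive refinement gives matrices $A_0,A_1,\dots$ with $\|A-A_j\|_{\rm op}\le2^{-j}$. For large $d$, there are at most $\exp(CdK(\Lambda+j))$ possible sequences $(A_0,\dots,A_j)$.

**Increments.** Let $\Pi_j$ project onto the span of the columns of $A_0,\dots,A_j$. Then $\|(I-\Pi_j)A\|_{\rm op}\le2^{-j}$. Define

$$
\varphi_j=\mathbb E[\varphi(y,A^\top x)\mid y,\Pi_jx],\qquad g_0=\varphi_0-\mathbb E\varphi_0,\qquad g_j=\varphi_j-\varphi_{j-1}.
$$

For $j\ge1$, given $(y,\Pi_{j-1}x)$, the increment $g_j$ is a centred $2^{1-j}$-Lipschitz function of the Gaussian vector $(\Pi_j-\Pi_{j-1})x$. It is therefore sub-Gaussian with parameter $2^{1-j}$. The same bound holds for $g_0$, which is centred and bounded by one.

Fix a depth $J$ and a tolerance $\kappa>0$. For a given sequence $(A_0,\dots,A_j)$ with $j\le J$, every possible $g_j$ is a function of $y$ and of a projection of dimension at most $(J+1)K$. These functions are bounded by one and are $2e^{K\Lambda/2}$-Lipschitz. By the Arzelà–Ascoli theorem, the family contains a $\kappa$-net for the norm $\sup|g|/(1+|\Pi_jx|)$ whose size is bounded independently of $d$ and of the sequence.

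A union bound now shows that, with probability tending to one, every net function at every level $j\le J$ has empirical mean at most

$$
C\,2^{-j}\sqrt{(\Lambda+j)/\alpha}.
$$

These bounds sum to at most $C\sqrt{\Lambda/\alpha}$.

**Remainders.** Since $P\ge d$, the data matrix has operator norm at most $3\sqrt P$ with probability tending to one. On this event, $P^{-1}\sum_\mu|Mx_\mu|\le3\|M\|$ for every matrix $M$. Replacing $g_j$ by its net function thus changes its empirical mean by at most $\kappa(1+3\sqrt{(J+1)K})$. Finally,

$$
|\varphi(y,A^\top x)-\varphi_J(y,x)|\le|A^\top(I-\Pi_J)x|+2^{-J}\sqrt K,
$$

and the right side has empirical mean at most $4\cdot2^{-J}\sqrt K$. Choosing $J$ large and then $\kappa$ small, independently of $d$, makes the total remainder less than $\sqrt{\Lambda/\alpha}$. ∎

## Appendix D. Proof of Theorem 4

We cover the patterns with thin slabs, as Baum (1988) did, but make each slab cover of order $d\log K$ patterns on average. Sakurai (1993) obtained a logarithmic gain for specially constructed inputs. For Gaussian inputs, we plant the slabs one at a time and show that planting barely changes the law of the data. Montanari and Zhou (2022) use a related second-moment argument to find non-Gaussian projections of Gaussian samples.

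### D.1 Planting one direction

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, and let $\omega$ be a random variable with finitely many values. Let $L(\omega,\cdot)$ be bounded probability densities with respect to $\gamma$, each with mean zero and variance one. Put

$$
\chi^2=\mathbb E_\omega\int(L-1)^2\,d\gamma,\qquad\beta^2=\mathbb E_\omega\Bigl(\int|L-1|\,e^{g^2/4}\,d\gamma(g)\Bigr)^2.
$$

Consider $P\le rn$ independent pairs $(\omega_\mu,z_\mu)$ with $z_\mu\in\mathbb R^n$. Under the *null law*, $z_\mu$ is standard Gaussian and independent of $\omega_\mu$. Under the *planted law*, we first draw a uniform unit vector $v$, and then give $z_\mu$ the density $L(\omega_\mu,v\cdot z)$ relative to the standard Gaussian.

**Lemma 10.** *If $r\chi^2<\log(1/(40r\beta^2))$, then the total variation distance between these two laws of $(\omega_\mu,z_\mu)_{\mu\le P}$ tends to zero as $n\to\infty$.*

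*Proof.* The likelihood ratio has second moment $\mathbb E(1+\kappa(q))^P$. Here $q$ is the overlap of two uniform unit vectors, whose density is at most $C\sqrt n(1-q^2)^{(n-3)/2}$, and

$$
\kappa(q)=\mathbb E\,[(L(\omega,g)-1)(L(\omega,g')-1)]
$$

for standard Gaussians $g,g'$ with correlation $q$. The moment conditions give $\kappa(q)=\sum_{j\ge3}\kappa_jq^j$, with $\kappa_j\ge0$ and $\kappa(1)=\chi^2$.

The density of $(g,g')$ relative to $\gamma\otimes\gamma$ is at most $(1-q^2)^{-1/2}e^{(g^2+g'^2)/4}$. Hence $|\kappa(q)|\le\beta^2(1-q^2)^{-1/2}$. For $|q|\le1/2$ we also have $|\kappa(q)|\le8|q|^3\kappa(1/2)$. Together, these give

$$
|\kappa(q)|\le\frac{10\beta^2|q|^3}{\sqrt{1-q^2}}.
$$

Put $\theta=40r\beta^2$. Where $\sqrt{1-q^2}\ge\theta$, we have $(1+\kappa(q))^P\le e^{n|q|^3/4}$. Substituting $q=t/\sqrt n$ and using dominated convergence, this region contributes at most $1+o(1)$. The remaining region contributes at most $C\sqrt n\,\theta^{n-3}e^{rn\chi^2}=o(1)$. The second moment thus tends to one, which proves the claim. ∎

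### D.2 Construction of the network

The three activations are odd, and we take $a_0=0$. Replacing $x_\mu$ by $y_\mu x_\mu$, it suffices to make $f(x_\mu)>0$ for all $\mu$.

**A bump.** We need an odd function $b$, non-negative on $[0,\infty)$, that is a combination of at most three units. We also need intervals $W\subset I\subset[0,1]$, of lengths $1/(4K)$ and $1/K$, such that

$$
b_{\rm in}:=\min_Wb>4K\,b_{\rm out},\qquad b_{\rm out}:=\sup_{[0,\infty)\setminus I}b. \tag{13}
$$

In case (a), take $b(g)=\sigma(Bg)-\sigma(Bg/2)$, $I=[0,\frac1K]$ and $W=[\frac1{4K},\frac1{2K}]$. The tail $\bar\sigma=1-\sigma$ satisfies $\bar\sigma(u+1)\le\bar\sigma(u)/2$ for $u\ge0$. Since $B\ge K^2$,

$$
b_{\rm in}\ge\tfrac12\bar\sigma\bigl(\tfrac B{4K}\bigr),\qquad b_{\rm out}\le\bar\sigma\bigl(\tfrac B{2K}\bigr)\le2^{-\lfloor K/4\rfloor}\bar\sigma\bigl(\tfrac B{4K}\bigr),
$$

which gives (13) for large $K$.

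In case (b), let $\lambda=K/(K-1)$ and take $b(g)=2\sigma(\frac{1+\lambda}2g)-\sigma(g)-\sigma(\lambda g)$. On $[0,\infty)$, this function is positive in the interior of $I=[1-\frac1K,1]$ and zero elsewhere. Any closed $W$ of the required length in the interior of $I$ satisfies (13).

**Covering the patterns.** Let $T=\lfloor(K-1)/3\rfloor$, and define

$$
\rho_0=1,\qquad p_t=\frac2{T\sqrt{\rho_t}},\qquad\rho_{t+1}=(1-p_t)\rho_t.
$$

Stop at the first $t_*$ with $\rho_{t_*}\le K^{-3/2}$. Before then, $1/K\le p_t\le CK^{-1/4}$ and $\sqrt{\rho_{t+1}}\le\sqrt{\rho_t}-1/T$. Hence $t_*\le T$.

We plant orthonormal directions $v_1,\dots,v_{t_*}$ in turn, each uniform in the orthogonal complement of its predecessors. Call a pattern *covered* once one of its planted coordinates has fallen in $W$, and let $\omega$ record whether this has happened. The density $L$ used for $v_{t+1}$ is built in three steps:

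1. Set $L=0$ on $-I$ and $L=1$ elsewhere.
2. For an uncovered pattern, change the value on $W$ to $p_t/\gamma(W)$.
3. Add a quadratic polynomial on $[2,3]$ that restores the Gaussian moments of orders $0$, $1$ and $2$.

The last correction has size $O(p_t)$ for uncovered patterns and $O(1/K)$ for covered ones, so $L\ge0$ for large $K$.

Given $v_1,\dots,v_t$, the planted patterns are i.i.d. Each is uncovered with probability $\rho_t$, and its orthogonal component is standard Gaussian and independent of its planted coordinates. Since $\rho_tp_t^2=4/T^2$,

$$
\chi^2\le C\Bigl(\frac1K+K\rho_tp_t^2\Bigr)\le\frac CK,\qquad\beta^2\le C\Bigl(\frac1{K^2}+\rho_tp_t^2\Bigr)\le\frac C{K^2}.
$$

Take $\alpha=c\log K$ with $c$ small. Lemma 10 then applies at every step, with $n=d-t$ and $r=2\alpha K$. The number of steps does not depend on $d$, so the final law of the data is within $o(1)$ of the Gaussian law in total variation. It is thus enough to store the planted data.

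**The last unit.** With probability tending to one, at most $2K^{-3/2}P\le d/4$ patterns remain uncovered. Their components orthogonal to $v_1,\dots,v_{t_*}$ form a standard Gaussian matrix, whose least singular value is at least $\sqrt d/4$ with probability tending to one. There is then a vector $v$ in that orthogonal complement with $|v|\le2$ and $v\cdot x_\mu=1$ for every uncovered pattern. Define

$$
f(x)=\sum_{t=1}^{t_*}b(v_t\cdot x)+\tfrac12b_{\rm in}\,\sigma(v\cdot x).
$$

This network has at most $3T+1\le K$ units, all with weight vectors of norm at most $B$.

No planted coordinate lies in $-I$, so each term of the sum is at least $-b_{\rm out}$. A covered pattern therefore has $f(x_\mu)\ge\frac12b_{\rm in}-Tb_{\rm out}$. Since $\sigma(1)>1/2$, an uncovered pattern has $f(x_\mu)\ge\frac14b_{\rm in}-Tb_{\rm out}$. Both bounds are positive by (13), so $f$ stores the data. ∎
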